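# Stochastic Source Seeking Via the SPSA Method: Counterexamples and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ramírez-Llanos and Martínez state that their constant-step simultaneous perturbation (SPSA) algorithm is mean-square practically exponentially stable for every finite convex signal with a unique minimizer. This statement is false: we give two planar examples in which the robot never moves. We then give a short, elementary proof of a corrected theorem, for obstacle-free compact convex environments with nonempty interior and for uncorrelated perturbation signs. The algorithm is changed in one place: its two measurements are taken around a random point near the robot. For every finite convex signal with a unique minimizer, the mean-square error then falls geometrically to a level that suitable tuning makes arbitrarily small. Under such tuning, stability in the original sense holds if and only if the signal grows at least quadratically away from its minimizer.**

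***Index Terms*—Convex optimization, mobile robots, source seeking, stochastic approximation, stochastic stability.**

## I. Introduction

A robot without position information can search for a source by comparing values of the signal at nearby points. In simultaneous perturbation stochastic approximation (SPSA), it takes two measurements along a random line and steps against the measured slope.

Ramírez-Llanos and Martínez [1] study this method with a constant step size and with probing motions that stop at the walls. Their main convergence result [1, Theorem 2] asserts mean-square practical exponential stability (MSP-ES) for any finite convex signal with a unique minimizer. That theorem is false, so it has no proof at its stated strength. We refute it and prove a corrected version.

### A. Literature Review

SPSA is due to Spall [2]. It was applied to mobile robots in [3] and studied for nondifferentiable functions, with decreasing steps, in [4]. Khan and Yuan [5] show that infinitesimal central differences along the axes give a subgradient in two dimensions but need not in three. Our first example uses differences of positive length, which already fail in the plane.

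A common treatment of nonsmooth functions draws directions uniformly from a sphere and identifies the mean estimate with the gradient of a smoothed function [6], [7]. Queries are kept feasible by shrinking the domain. This argument does not cover the sign vectors and truncated probes of [1].

Taking differences at a randomly shifted point goes back at least to Gupal [8], and is used in [9] and [10]. The work closest to our proof is that of van Apeldoorn *et al.* [11, Lemmas 10–12]. They bound the error of a central difference by a second difference, which they average over a cube. Our lemmas adapt their idea to unequal, truncated probes in an arbitrary convex body.

The squared-distance recursion that we use is standard [12]. The link between quadratic growth and exponential convergence is known for deterministic methods [13], [14].

### B. Statement of Contributions

We give counterexamples to Theorems 1–3 and Corollary 1 of [1]. In the obstacle-free setting of Section III, we prove that one random shift per step restores practical convergence. We also prove that the shifted algorithm, suitably tuned, is MSP-ES exactly when the signal has quadratic growth. We do not repair the result on obstacles [1, Theorem 3] or the projection-free variant [1, Corollary 1].

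The proof rests on two facts: the slopes of a convex function are monotone, and a convex body almost coincides with a small translate of itself. It needs no Taylor expansion, componentwise moment computation, smoothed function, or theory of difference inclusions. None of the cited results is used in the proofs.

## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm, $B(p,r)$ for the closed ball, and $\operatorname{vol}$ for Lebesgue measure. The projection onto a compact convex set $\mathcal E$ is denoted by $\Pi_{\mathcal E}$. It is nonexpansive.

### B. Convex Analysis Notions

Let $f:\mathbb R^n\to\mathbb R$ be convex. We use three textbook facts.

1. The function $f$ is Lipschitz on bounded sets.
2. At each $q$ there is a subgradient $\xi\in\partial f(q)$, meaning that $f(y)\ge f(q)+\xi^\top(y-q)$ for all $y$. If $f$ is $L$-Lipschitz near $q$, then $\|\xi\|\le L$.
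3. The slope $t\mapsto (f(q+tu)-f(q))/t$ is nondecreasing on $\mathbb R\setminus\{0\}$.

We say that $f$ has *quadratic growth* on $\mathcal E$ at $p^*$ if, for some $\rho>0$,

$$f(p)-f(p^*)\ge \frac{\rho}{2}\|p-p^*\|^2\qquad\text{for all }p\in\mathcal E. \tag{1}$$

A strongly convex function satisfies (1) at its minimizer over $\mathcal E$.

### C. Stability Notion

*Definition 1 (MSP-ES, as in [1]):* The point $p^*$ is MSP-ES for a recursion with step size $\alpha$ if there are $\alpha^*\in(0,1)$ and $\beta,\gamma,\eta,\lambda>0$, with $\lambda<1/\alpha^*$, such that

$$\mathbb E\|p_k-p^*\|^2\le\beta(1-\alpha\lambda)^k\|p_0-p^*\|^2+\gamma\alpha^\eta \tag{2}$$

for all $\alpha\in(0,\alpha^*]$, $p_0\in\mathcal E$, and $k\ge0$. Other parameters of the recursion may depend on $\alpha$.

## III. Problem Statement

The environment $\mathcal E\subset\mathbb R^n$ is compact and convex, has diameter $d$, and contains a ball of radius $a>0$. The signal $f:\mathbb R^n\to\mathbb R$ is convex and is measured without noise. It has a unique minimizer $p^*$ over $\mathcal E$, possibly on the boundary. Let $L$ be a Lipschitz constant of $f$ on $\mathcal E+B(0,\sqrt n)$.

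At time $k$ the robot probes along $u_k=R_kv_k$, where the rotations $R_k\in\mathrm{SO}(n)$ are arbitrary and fixed in advance.

*Assumption 1 (On the random input):* The vectors $v_k\in\{-1,1\}^n$ are i.i.d., with $\mathbb E[v_k]=0$ and $\mathbb E[v_kv_k^\top]=I_n$.

Independent fair signs satisfy this assumption. The condition on second moments is not listed in [1], but it is used there to cancel the terms $v_j/v_l$. It gives

$$\|u_k\|=\sqrt n,\qquad \mathbb E[u_ku_k^\top]=I_n. \tag{3}$$

Fix nominal probe lengths $\bar\delta_1,\bar\delta_2\ge0$ with $\delta\triangleq\max\{\bar\delta_1,\bar\delta_2\}\in(0,1]$. At $q\in\mathcal E$, the walls reduce them to

$$\delta_1=\max\{t\in[0,\bar\delta_1]: q+tu\in\mathcal E\},\qquad \delta_2=\max\{t\in[0,\bar\delta_2]: q-tu\in\mathcal E\}.$$

The measured slope is

$$s(q,u)=\frac{f(q+\delta_1u)-f(q-\delta_2u)}{\delta_1+\delta_2},$$

with $s(q,u)=0$ if $\delta_1+\delta_2=0$. A sign vector equals its entrywise inverse, so the algorithm in [1, Eqs. (7), (8)] is

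$$p_{k+1}=\Pi_{\mathcal E}\big[p_k-\alpha\, s(p_k,u_k)\,u_k\big]. \tag{4}$$

Theorem 2 of [1] asserts that $p^*$ is MSP-ES for (4).

## IV. Counterexamples and Proposed Algorithm

*Proposition 1 (Failure of the published theorem):* Let $n=2$, $R_k=I_2$, and let $v_k$ be uniform on $\{-1,1\}^2$, as in the simulations of [1]. In each of the following cases $p^*=0$, and (4) gives $p_k=p_0$ for all $k$ and all $\alpha>0$.

(i) $f(x,y)=|x|+|3x+y|$, $\ \mathcal E=[-5,5]^2$, $\ \bar\delta_1=\bar\delta_2=\delta\in(0,\tfrac12]$, and $p_0=(1,-3-\delta)$.

(ii) $f(x,y)=x^2+y^2$, $\ \mathcal E=\{(x,y):x\ge-1,\ x+2|y|\le1\}$, any $\bar\delta_1,\bar\delta_2$, and $p_0=(1,0)$.

In neither case is $p^*$ MSP-ES.

*Proof:* In (i), all four probe points are interior to $\mathcal E$, and

$$f\big(p_0\pm\delta(1,1)\big)=1+4\delta,\qquad f\big(p_0\pm\delta(1,-1)\big)=1+2\delta.$$

In (ii), for any sign vector $v$ and any $t>0$, the point $p_0+tv$ has $x+2|y|\ge1+t$. Hence $\delta_1=\delta_2=0$.

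In both cases $s(p_0,v)=0$ for every $v$, so the robot stays at $p_0\neq0$. Letting $k\to\infty$ and then $\alpha\to0$ contradicts (2). ■

Both signals satisfy (1). Case (ii) holds for every tuning of the probes, and it also refutes the smooth result [1, Theorem 1]. In case (i) the robot touches no wall, so neither the projection nor the boundary-following rule of [1] is activated. This case therefore refutes [1, Corollary 1] and, with no obstacles and $\delta\le\alpha\le1$, [1, Theorem 3].

*Remark 1:* Three steps in the proof of [1, Theorem 2] fail.

- The remainder of the first-order expansion is taken to have mean zero. In (i), however, $\nabla f(p_0)=(-2,-1)$ while the estimate vanishes.
- A feasible direction is taken to appear eventually, which (ii) contradicts.
- A bound $\xi^\top(p-p^*)\ge\frac\rho2\|p-p^*\|^2$ is inferred from uniqueness of $p^*$. This is false for $f(x)=x^4$. •

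*Remark 2:* For $\alpha\le\delta/4$, the trap in (i) has positive area. Put $\tau=3x+y+\delta$. If $x\ge\delta$, $|\tau|\le\delta$, and the probes are not truncated, the step is $-\alpha(\tau/\delta)(1,\pm1)$. It multiplies $\tau$ by $1-4\alpha/\delta$ or $1-2\alpha/\delta$, and moves each coordinate by at most half the decrease of $|\tau|$. By induction, a robot starting with $\frac34\le x\le1$ and $|\tau|\le\delta$ never moves more than $\delta/2$ in either coordinate. •

To remove these traps, fix $r\in(0,d]$ and let $K(p)=\mathcal E\cap B(p,r)$. Given the past, draw $q_k$ uniformly from $K(p_k)$, draw $v_k$ independently, and set

$$p_{k+1}=\Pi_{\mathcal E}\big[p_k-\alpha\, s(q_k,u_k)\,u_k\big]. \tag{5}$$

Each step still uses two measurements, both in $\mathcal E$. The shift needs only relative motion and a contact sensor. The robot heads for a uniform point of $B(p_k,r)$, and returns to draw again if a wall blocks it.

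## V. Convergence for the Obstacle-Free Scenario

Throughout this section, the hypotheses of Section III, including Assumption 1, are in force. The accuracy of (5) is governed by

$$e\triangleq n^2L^2\alpha+4Lr+\frac{4n^{5/2}Ld^2}{a}\,\frac{\delta}{r}. \tag{6}$$

With $r=\sqrt\delta$ we have $e=O(\alpha+\sqrt\delta)$, and this choice requires no knowledge of $f$. The first two lemmas concern the second difference

$$S(q,u)=\frac{f(q+\delta u)-2f(q)+f(q-\delta u)}{\delta},\qquad \|u\|=\sqrt n.$$

The robot never measures this quantity.

*Lemma 1 (Error of the measured slope):* If $q\in\mathcal E$, $\xi\in\partial f(q)$, and $\delta_1+\delta_2>0$, then $|s(q,u)-\xi^\top u|\le S(q,u)$.

*Proof:* Let $m(t)=(f(q+tu)-f(q))/t$. The slope $s(q,u)$ is an average of $m(\delta_1)$ and $m(-\delta_2)$ with weights proportional to $\delta_1$ and $\delta_2$, where a term of weight zero is omitted. Since $m$ is nondecreasing, $s(q,u)$ lies in $[m(-\delta),m(\delta)]$. So does $\xi^\top u$, by the subgradient inequality. This interval has length $S(q,u)$. ■

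*Lemma 2 (Mean second difference):* If $p\in\mathcal E$ and $q$ is uniform on $K=K(p)$, then, for each fixed $u$,

$$\mathbb E\,S(q,u)\le \frac{2n^2Ld}{a}\,\frac\delta r.$$

*Proof:* The convex set $K$ contains $p+\frac rd(\mathcal E-p)$, and hence a ball $B(c,\sigma)$ with $\sigma=ar/d$. Put $t=\delta\sqrt n/\sigma$ and $K'=K-\delta u$.

If $t<1$, the set $(1-t)K+tc$ lies in $K\cap K'$, because both $c$ and $c+\delta u/t$ belong to $K$. Its volume is $(1-t)^n\operatorname{vol}K\ge(1-nt)\operatorname{vol}K$. Thus $K\setminus K'$ and $K'\setminus K$ each have volume at most $nt\operatorname{vol}K$. This bound is trivial if $t\ge1$.

Let $h(x)=(f(x+\delta u)-f(x))/\delta$. Then $S(q,u)=h(q)-h(q-\delta u)$, and $|h|\le L\sqrt n$ on $K\cup K'$. Therefore

$$\int_K S(q,u)\,dq=\int_Kh-\int_{K'}h\le 2nt\,L\sqrt n\,\operatorname{vol}K.$$

Substituting the value of $t$ gives the claim. ■

*Lemma 3 (One-step inequality):* For every $y\in\mathcal E$, the iterates of (5) satisfy

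$$\mathbb E\big[\|p_{k+1}-y\|^2\,\big|\,p_k\big]\le\|p_k-y\|^2-2\alpha\big(f(p_k)-f(y)\big)+\alpha e. \tag{7}$$

*Proof:* Drop the index $k$ and write $s=s(q,u)$. Since $\|su\|\le nL$ and the projection is nonexpansive,

$$\|p^+-y\|^2\le\|p-y\|^2-2\alpha\,s\,u^\top(p-y)+\alpha^2n^2L^2. \tag{8}$$

Almost surely $q$ is interior to $\mathcal E$, and then $\delta_1+\delta_2>0$ for every $u$. Fix such a $q$ and one $\xi\in\partial f(q)$, the same for all $u$. By Lemma 1,

$$s\,u^\top(p-y)\ge\xi^\top uu^\top(p-y)-\sqrt n\,d\,S(q,u).$$

By (3), the first term on the right has mean over $u$ equal to

$$\xi^\top(p-y)\ge f(q)-f(y)+\xi^\top(p-q)\ge f(p)-f(y)-2Lr.$$

Hence

$$\mathbb E_u\big[s\,u^\top(p-y)\big]\ge f(p)-f(y)-2Lr-\sqrt n\,d\;\mathbb E_uS(q,u).$$

Average over $q$ using Lemma 2, and substitute into (8). ■

We can now prove the corrected form of [1, Theorem 2].

*Theorem 1 (Convergence for nonsmooth signals):* For every $\varepsilon>0$ there is $\lambda>0$, depending only on $f$, $\mathcal E$, and $\varepsilon$, such that the iterates of (5) satisfy

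$$\mathbb E\|p_k-p^*\|^2\le(1-\alpha\lambda)^k\|p_0-p^*\|^2+\varepsilon+\frac e\lambda \tag{9}$$

for all $p_0\in\mathcal E$, $\alpha\in(0,1/\lambda)$, and $k\ge0$.

If $f$ also satisfies (1), then (9) holds with $\varepsilon=0$ and $\lambda=\rho$. In that case, with $r=\sqrt\delta$, the point $p^*$ is MSP-ES for (5), with $\eta=\frac12$ if $\delta\le\alpha$ and with $\eta=1$ if $\delta\le\alpha^2$.

*Proof:* By compactness and uniqueness of $p^*$, there is $\mu>0$ such that $f(p)-f(p^*)\ge\mu$ whenever $p\in\mathcal E$ and $\|p-p^*\|^2\ge\varepsilon$. With $\lambda=2\mu/d^2$, this gives

$$2\big(f(p)-f(p^*)\big)\ge\lambda\big(\|p-p^*\|^2-\varepsilon\big)\qquad\text{for all }p\in\mathcal E.$$

Under (1), the same inequality holds with $\varepsilon=0$ and $\lambda=\rho$.

Let $V_k=\mathbb E\|p_k-p^*\|^2$. Taking $y=p^*$ in (7) yields

$$V_{k+1}\le(1-\alpha\lambda)V_k+\alpha(\lambda\varepsilon+e),$$

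and (9) follows by induction. For the last assertion, take $\alpha^*<\min\{1,d^2,1/\rho\}$. By (6), the two tunings give $e=O(\sqrt\alpha)$ and $e=O(\alpha)$, respectively. ■

Choosing first $\varepsilon$, and then $\alpha$ and $\delta$ with $r=\sqrt\delta$, makes the limiting error in (9) as small as desired. By Markov's inequality, practical convergence in probability therefore needs no growth condition. For MSP-ES, the condition cannot be dropped.

*Theorem 2 (Necessity of quadratic growth):* Let $\bar\delta_1$, $\bar\delta_2$, and $r$ depend on $\alpha$ so that $e\to0$ as $\alpha\to0$. If $p^*$ is MSP-ES for (5), then $f$ satisfies (1).

*Proof:* With the constants of (2), choose $T>0$ such that $\beta\exp(-\lambda T)\le\frac14$. Fix $p_0\in\mathcal E$ and let $k=\lceil T/\alpha\rceil$. Then

$$\mathbb E\|p_k-p^*\|^2\le\tfrac14\|p_0-p^*\|^2+\gamma\alpha^\eta.$$

Summing (7) with $y=p_0$, and using $f\ge f(p^*)$ on $\mathcal E$, gives

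$$\mathbb E\|p_k-p_0\|^2\le k\alpha\big(2(f(p_0)-f(p^*))+e\big).$$

Apply the triangle inequality in mean square and let $\alpha\to0$:

$$\|p_0-p^*\|\le\tfrac12\|p_0-p^*\|+\sqrt{2T\big(f(p_0)-f(p^*)\big)}.$$

This is (1) with $\rho=1/(4T)$. ■

The robot need not return from $q_k$ to $p_k$ before stepping. The resulting scheme is the original recursion (4), with a random position error of size at most $r$ before each step.

*Corollary 1 (The original recursion with position noise):* Draw $q_k$ as in (5), and set $p_{k+1}=\Pi_{\mathcal E}[q_k-\alpha s(q_k,u_k)u_k]$. Then (9) holds with $e$ replaced by $e+2dr/\alpha$. If $f$ satisfies (1), $r=\alpha^2$, and $\delta\le\alpha^3$, then $p^*$ is MSP-ES with $\eta=1$.

*Proof:* This update and (5) give points of $\mathcal E$ at distance at most $r$ from each other. Their squared distances to $y\in\mathcal E$ thus differ by at most $2dr$. Hence (7) holds with $e+2dr/\alpha$, and the proof of Theorem 1 applies. The stated tuning makes this quantity $O(\alpha)$. ■

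For smooth signals, the shift is needed only to exclude blocked probes.

*Corollary 2 (The original recursion for smooth signals):* Let $\nabla f$ be $\Gamma$-Lipschitz on $\mathcal E+B(0,\sqrt n)$. Suppose that a solution of (4) almost surely has $\delta_1+\delta_2>0$ at every step. Then it satisfies (9) with $e=n^2L^2\alpha+2n^{3/2}d\,\Gamma\delta$. Under (1), one may take $\varepsilon=0$ and $\lambda=\rho$.

*Proof:* Repeat the proofs of Lemma 3 and Theorem 1 with $q=p$ and $r=0$, replacing Lemma 2 by the pointwise bound $S(p,u)\le n\Gamma\delta$. ■

## VI. Conclusion

The SPSA recursion of [1] can stall near a kink of the signal or at a corner of the environment, so its convergence theorem is false as stated. In an obstacle-free convex body, with uncorrelated perturbation signs, a small random shift of the probing point removes both failures. The single inequality (7) then gives practical convergence for every finite convex signal with a unique minimizer. With $r=\sqrt\delta$ and $\delta\le\alpha$, it also shows that MSP-ES is equivalent to quadratic growth. We leave open a corresponding guarantee for environments with obstacles.
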